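# The separation condition for disassortative mixed membership networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a balanced network from the degree corrected mixed membership model, with connection probabilities of order $p$ inside communities and $q\ge 2p$ across them. The known separation condition becomes easier to meet as $p$ decreases, but it was derived for bounded $q/p$. We find the minimax rate of node-wise membership estimation for all values of $q/p$, up to constant factors, and show that decreasing $p$ makes the problem harder. With one pure node per community, consistent estimation is possible if and only if $p/\sqrt q\gg\sqrt{\log(n)/n}$. With a positive fraction of pure nodes, it is possible if and only if $q\gg\log(n)/n$ and $p\gg1/(n\log n)$. Both rates are attained in polynomial time. We also show that the SVM-cone-DCMMSB algorithm breaks down far above the second threshold.

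## 1 Introduction

The degree corrected mixed membership (DCMM) model [8] adds a degree parameter for each node to the mixed membership stochastic blockmodel [1]. Its memberships are identifiable once every community has a pure node and the community matrix $\tilde P$ is nonsingular with unit diagonal. Mixed-SCORE [8] and SVM-cone-DCMMSB [12] estimate them from the leading eigenvectors of the adjacency matrix. Minimax bounds are given in [7, 9] for the memberships and in [6] for the other parameters.

Qing [14] compares such results on a standard network, where a few communities of similar size have connection probability $p=p_{\rm in}$ inside and $q=p_{\rm out}$ across. This leads to the separation condition
$$\frac{|p-q|}{\sqrt p}\gg\sqrt{\frac{\log n}{n}},\tag{1.1}$$
which Section 5 of [14] also derives for $q>p$. Read literally, (1.1) says that nearly multipartite networks are the easiest ones. However, its derivation assumes that $\tilde P$ has bounded entries, as do [6, 8], and this forces $q/p=O(1)$. We ask what the separation condition is when $q/p$ is unrestricted. Table 1 gives the answer.

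**Table 1.** Node-wise error rates for $q\ge2p$, each truncated at 1.

| Setting | Error rate | Consistency |
|---|---|---|
| $q/p$ bounded [8, 14] | $\sqrt{\frac{\log n}{nq}}$ | if $q\gg\frac{\log n}{n}$ |
| Any $q/p$, one pure node per community | $\frac qp\sqrt{\frac{\log n}{nq}}$ | iff $\frac p{\sqrt q}\gg\sqrt{\frac{\log n}n}$ |
| Any $q/p$, a positive fraction of pure nodes | $\sqrt{\frac{\log n}{nq}}+\frac1{\sqrt{np}\log^{3/2}n}+\frac1{np\log n}$ | iff $q\gg\frac{\log n}n$ and $p\gg\frac1{n\log n}$ |

The reason is that the unit diagonal fixes the scale of each community through the density of edges among its pure nodes. When $p\ll q$, a slight impurity produces more edges than $p$ does. Our contributions are as follows.

(i) We prove matching upper and lower bounds for the last two rows of Table 1, for every fixed number of communities. The lower bound in the last row holds even if 99% of the nodes are pure.

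(ii) We give a polynomial-time estimator that attains the last row. It can be consistent when $np\to0$, so that most pure nodes have no pure neighbour in their own community.

(iii) We show that SVM-cone-DCMMSB can fail whenever $np\le c\sqrt{nq\log(nq)}$, even with 99% pure nodes.

Several ideas are borrowed. Carpentier, Delattre, Roquain and Verzelen [2] estimate the smallest of $n$ Gaussian means by inverting tests built from a Chebyshev polynomial of an exponential. We use their device, and the factor $\log^{-3/2}n$ appears in their rate. The factor $1/\log n$ has the same origin as in support size estimation [15, 16]. Lower bounds by moment matching go back to [11], and refining a spectral estimate by neighbour counts is standard [4]. The rescaling ambiguity of DCMM also underlies a lower bound for multilayer networks in [13], under a different normalization. The new work here is the reduction of the network problem to an endpoint problem, which must control the impurity at both ends of an edge without losing a logarithm.

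Section 2 describes the model. Sections 3 and 4 treat the two settings, Section 5 gives the separation conditions, and Section 6 concludes. Proofs are in the appendices.

***Notations.*** For a matrix $M$, $M'$ is its transpose, $\|M\|$ its spectral norm, $\|M\|_{2\to\infty}$ its largest row norm and $\sigma_K(M)$ its $K$-th singular value. We write $M(S,T)$ for a submatrix and $M[S,T]$ for the sum of its entries. The $e_k$ are the standard basis vectors. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on the numbers $K,c_0,\alpha$ fixed below. Throughout, $n$ is sufficiently large in terms of these numbers, and
$$a=np,\qquad d=nq,\qquad b=\frac qp,\qquad \delta=\sqrt{\frac{\log n}d},\qquad\zeta=\sqrt{\frac{\log n}n}.$$

## 2 Degree corrected mixed membership model

As in [14], the adjacency matrix $A$ is symmetric, with independent entries $A_{ij}\sim{\rm Bernoulli}(\Omega_{ij})$ for $i\le j$, where
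$$\Omega=\Theta\Pi\tilde P\Pi'\Theta.$$
Here $\Theta={\rm diag}(\theta)$, the rows $\pi_i'$ of $\Pi\in\mathbb R^{n\times K}$ are probability vectors, and $\tilde P$ is symmetric with unit diagonal. Node $i$ is pure in community $k$ if $\pi_i=e_k$. Fix $K\ge2$ and $0<c_0\le1/(8K)$, and let $0<2p\le q\le c_0^3/2$.

**Definition 2.1.** The class $\mathcal F_m$ consists of the parameters such that

- (C1) $c_0\sqrt p\le\theta_i\le\sqrt p/c_0$ for all $i$;
- (C2) $c_0b\le\tilde P_{kl}\le b/c_0$ for $k\ne l$, and $\sigma_K(\tilde P)\ge c_0b$;
- (C3) $\sigma_K(\Pi'\Pi)\ge c_0n$, and every community has at least $m$ pure nodes.

The standard choice $\Theta=\sqrt p\,I$, $\tilde P=(1-b)I+b\mathbf 1\mathbf 1'$ satisfies (C1) and (C2). We study
$$\mathcal L(\hat\Pi,\Pi)=\min_{\mathcal P}\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1,\qquad R_m=\inf_{\hat\Pi}\sup_{\mathcal F_m}\mathbb E\,\mathcal L(\hat\Pi,\Pi),$$
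where $\mathcal P$ ranges over permutation matrices. Estimators may be randomized and may depend on the class.

A change of normalization isolates the difficult part of the problem. Put $g=\tilde P\Pi'\theta$ and
$$t_i=\frac{\theta_i\,\pi_i'g}{d},\qquad y_i(k)=\frac{\pi_i(k)g_k}{\pi_i'g},\qquad B_{kl}=\frac{n^2q\,\tilde P_{kl}}{g_kg_l}.$$
Then $dt_i$ is the expected degree of node $i$, and $y_i(k)$ is the share of it due to membership in community $k$. Let $Y$ have rows $y_i'$.

**Lemma 2.2.** *On $\mathcal F_1$,*
$$\Omega_{ij}=q\,t_it_j\,y_i'By_j,\qquad \pi_i(k)=\frac{y_i(k)\sqrt{B_{kk}}}{\sum_l y_i(l)\sqrt{B_{ll}}}.\tag{2.1}$$
*Moreover $t_i\asymp1$, $\sigma_K(Y)\asymp\sqrt n$, $\sigma_K(B)\asymp1$, $B_{kk}\asymp1/b$, and $B_{kl}\asymp1$ for $k\ne l$.*

*If $\|\hat y_i-y_i\|_1\le\varepsilon$ and $|\hat B_{kk}/B_{kk}-1|\le\varepsilon$ for all $i,k$, then inserting the positive parts of these estimates in (2.1) gives $\mathcal L(\hat\Pi,\Pi)\le C\varepsilon$.*

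Thus we need the small numbers $B_{kk}$ with small *relative* error. Whenever a step of one of our estimators is undefined, it returns an arbitrary membership matrix.

If $\Omega$ were known, we could form $G=YBY'$ and find one pure node per community by running the successive projection (SP) algorithm [5] on its rows. With $\mathcal I$ the set of these nodes, $B=G(\mathcal I,\mathcal I)$ and $Y=G(:,\mathcal I)B^{-1}$. The empirical version is as follows.

**Algorithm 1** (spectral step on a node set $V$).

1. Let $\tilde A=\hat U\hat\Lambda\hat U'$ retain the $K$ eigenvalues of $A(V,V)$ of largest magnitude.
2. For $i,j\in V$, set $\hat t_i=A[i,V]/(q|V|)$ and $\hat G_{ij}=\tilde A_{ij}/(q\hat t_i\hat t_j)$.
3. Run SP on the rows of $\hat G$ to get $K$ corner nodes $\hat{\mathcal I}$.
4. Return $\hat t$, $\tilde B=\hat G(\hat{\mathcal I},\hat{\mathcal I})$ and $\hat Y=\hat G(:,\hat{\mathcal I})\tilde B^{-1}$.

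## 3 Consistency with one pure node per community

Call $V\subseteq[n]$ *regular* if $|V|\ge n/3$, it contains a pure node of each community, $\sigma_K(Y(V,:))\ge c\sqrt n$, and
$$\Omega[i,V]=q|V|\,t_i\,(1+O(\zeta))\quad\text{for all }i\in[n].\tag{3.1}$$
The set $[n]$ is regular.

**Lemma 3.1.** *There is a constant $C_1$ with the following property. If $V$ is regular and $\delta$ is sufficiently small, then with probability $1-O(n^{-2})$, after relabelling the communities,*
$$\max_{i\in V}|\hat t_i-t_i|+\max_{i\in V}\|\hat y_i-y_i\|_1+\|\tilde B-B\|\le C_1\delta.$$

This gives relative error $O(b\delta)$ for $B_{kk}$. On $\mathcal F_1$ the resulting membership error cannot be improved.

**Theorem 3.2.**
$$R_1\asymp\min\Big\{1,\ \frac qp\sqrt{\frac{\log n}{nq}}\Big\}.$$
*The rate is attained by Algorithm 1 with $V=[n]$, followed by (2.1).*

**Remark 3.3** (Comparison to [8, 14]). For bounded $q/p$ this is the rate obtained in those papers. For fixed $p$, however, it *increases* with $q$ until it reaches a constant.

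**Remark 3.4.** By Lemma 3.1, $Y$ can be estimated at rate $\delta$ however small $p$ is. The additional cost belongs to the unit-diagonal definition of $\Pi$. For strongly disassortative data, $Y$ is the more stable quantity to report.

## 4 Consistency with many pure nodes

Fix $\alpha\in(0,1/K)$ and consider $\mathcal F_{\alpha n}$. For a community $k$ and a node set $T$, define
$$\tau_T=q\sum_{j\in T}t_j,\qquad y_T=\frac{\sum_{j\in T}t_jy_j}{\sum_{j\in T}t_j},\qquad x_T=\tau_T\,e_k'By_T,$$
and the impurities $\epsilon_j=1-y_j(k)$ and $\epsilon_T=1-y_T(k)$. For any two sets,
$$B_{kk}=\frac{x_{T_1}}{\tau_{T_1}}+\frac{x_{T_2}}{\tau_{T_2}}-\frac{q\,\Omega[T_1,T_2]}{\tau_{T_1}\tau_{T_2}}+(y_{T_1}-e_k)'B(y_{T_2}-e_k).\tag{4.1}$$
This follows by expanding the last term, since the third fraction equals $y_{T_1}'By_{T_2}$.

The last term is of second order in the impurities, so nearly pure sets suffice. For a nearly pure $T$ and large $b$, $x_T$ is the minimum of $\Omega[i,T]/t_i$ over $i$, and every pure node of community $k$ attains it. We estimate this minimum without identifying those nodes.

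For a small constant $c_2\le1/3$, set
$$h=a\delta+\frac{\sqrt a}{\log^{3/2}n}+\frac1{\log n},\qquad H=h\log^2n,\qquad L=\lfloor c_2\log n\rfloor,\qquad N=\lfloor\alpha n/3\rfloor.$$
Let ${\rm Ch}_L$ be the Chebyshev polynomial of degree $L$, and write ${\rm Ch}_L(2v-1)=\sum_{\ell=0}^L\beta_\ell v^\ell$.

**Algorithm 2.**

1. Split $[n]$ into $V_1,V_2$ by fair coin flips. Run Algorithm 1 on $[n]$ to get $\hat Y$, and on each $V_s$ to get $\hat t^{(s)},\hat Y^{(s)}$. Label each corner found in $V_s$ by the largest entry of its row of $\hat Y$. Perform Steps 2–4 for each $k$, with $s\in\{1,2\}$.

2. Let $S=\{i\in V_s:\hat y^{(s)}_i(k)\ge1-C_1\delta\}$, and let $T$ consist of its first $N$ nodes. Repeat $\lceil\log_2n\rceil$ times: replace $T$ by the $N$ nodes of $S$ with the smallest values of $A[i,T]/\hat t^{(s)}_i$. Call the result $T_s$.

3. For $j\in V_s$ let $w_j(x)=1\{j\in T_s\}-x/(q|V_s|)$, and put
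$$\Psi_s(x)=\frac1{|V_{3-s}|}\sum_{i\in V_{3-s}}\ \sum_{\ell=0}^L\beta_\ell\prod_{j\in V_s}\Big(1-\frac\ell Hw_j(x)A_{ij}\Big).$$
Let $\hat x_s$ be the least multiple $x\in[0,n]$ of $h$ with $\Psi_s(x)>2$.

4. With $\hat\tau_s=A[T_s,V_{3-s}]/|V_{3-s}|$, set
$$\hat B_{kk}=\frac{\hat x_1}{\hat\tau_1}+\frac{\hat x_2}{\hat\tau_2}-\frac{q\,A[T_1,T_2]}{\hat\tau_1\hat\tau_2}.$$

5. Insert the positive parts of $\hat Y$ and $\hat B_{kk}$ in (2.1).

The algorithm runs in polynomial time. The next two lemmas hold on $\mathcal F_{\alpha n}$ when $\delta\le\delta_0$ and $b\ge b_0$, for suitable constants $\delta_0,b_0$.

**Lemma 4.1.** *With probability $1-O(n^{-2})$, for all $k$ and $s$,*
$$\max_{j\in T_s}\epsilon_j\le2C_1\delta,\qquad d\,\epsilon_{T_s}\le C(\sqrt{1+a}+a\delta).$$

**Lemma 4.2.** *With probability $1-O(n^{-1})$, $|\hat x_s-x_{T_s}|\le Ch$ for all $k$ and $s$.*

**Theorem 4.3.** *For every fixed $\alpha\in(0,1/K)$,*
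$$R_{\alpha n}\asymp\min\Big\{1,\ \sqrt{\frac{\log n}{nq}}+\frac1{\sqrt{np}\,\log^{3/2}n}+\frac1{np\log n}\Big\}.$$
*The rate is attained by Algorithm 2 if $b\ge b_0$, and by the estimator of Theorem 3.2 otherwise.*

**Remark 4.4** (Comparison to [7, 9]). Those lower bounds concern the average error, and the role of the average degree in them is played by $n\bar\theta^2$, where $\bar\theta$ is the mean of the $\theta_i$. Here $n\bar\theta^2\asymp np$, while the average degree is of order $nq$, and both enter the rate. Our lower bound for the last two terms also holds for the average error, since it displaces a positive fraction of the memberships. It needs only $\theta_{\max}/\theta_{\min}\le1.1$, and for $K=2$ its two hypotheses have the same $\tilde P$.

## 5 Separation condition and sparsity threshold

The middle term in Theorem 4.3 equals $(np\log n)^{-1/2}/\log n$, so it vanishes whenever the last term does. This gives the following.

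**Corollary 5.1.** *As $n\to\infty$:*

*(a) $R_1\to0$ if and only if $p/\sqrt q\gg\sqrt{\log(n)/n}$.*

*(b) $R_{\alpha n}\to0$ if and only if $q\gg\log(n)/n$ and $p\gg1/(n\log n)$.*

For $q\ge2p$, condition (1.1) reads $q/\sqrt p\gg\sqrt{\log(n)/n}$. Part (a) says that under the usual pure node assumption, $p$ and $q$ must exchange places. In part (b) the connectivity scale $\log(n)/n$ applies only to $q$, and the threshold for $p$ is smaller by a factor $\log^2n$.

SVM-cone-DCMMSB does not reach the threshold in (b). It normalizes the rows of $\hat U$ to unit length, giving $\hat U_*$, and selects corner rows by a one-class SVM. Its slack parameter starts at zero and is increased only until $K$ clusters appear. It then scales each community by the square root of
$$\hat U_*(i,:)\,\hat\Lambda\,\hat U_*(i,:)',\tag{5.1}$$
where $i$ is the corresponding corner [12, 14].

**Proposition 5.2.** *Let $K=2$, $\Theta=\sqrt p\,I$ and $\tilde P_{12}=b$. Let each community have $\lceil\alpha n\rceil$ pure nodes, with $\alpha<1/2$, and let all other nodes have membership $(1/2,1/2)$. There is $c>0$ such that, if $nq\gg\log n$ and $np\le c\sqrt{nq\log(nq)}$, then with probability tending to one (5.1) is negative at a selected corner.*

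For constant $q$, the algorithm is therefore undefined when $p\le c\sqrt{\log(n)/n}$, while Algorithm 2 is consistent for all $p\gg1/(n\log n)$ in that range.

## 6 Conclusion

In a disassortative DCMM network, the rare edges inside communities determine how well memberships can be estimated. We found the minimax rates with one pure node and with a positive fraction of pure nodes per community. The results assume fixed $K$ and comparable degrees, and Algorithm 2 is tuned with the parameters of the class. Intermediate numbers of pure nodes, growing $K$ and adaptive tuning are not treated here.

## Appendix A. Eigenvector bounds and vertex hunting

We use the following special cases of published results.

**Theorem A.1** ([10, Theorem 5.2] and [3, Theorem 4.2]). *Let $A$ be symmetric with independent Bernoulli entries on and above the diagonal, and with mean $\Omega=U\Lambda U'$ of rank $K$. Suppose that $\max\Omega_{ij}\le Cq$, $\sigma_K(\Omega)\ge cd$, $\|U\|_{2\to\infty}\le C/\sqrt n$, and $\delta$ is sufficiently small. With probability $1-O(n^{-2})$ there is an orthogonal matrix $O$ such that*
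$$\|A-\Omega\|\le C\sqrt d,\qquad\|\hat UO-U\|_{2\to\infty}\le C\delta/\sqrt n.$$

The diagonal, which is absent in [10], adds at most 1 to the first bound.

SP repeats the following step $K$ times: select the longest vector, then project all vectors onto its orthogonal complement.

**Theorem A.2** ([5, Theorem 3]). *Let $v_i=Dy_i+\xi_i$, where $D$ has $K$ columns and $K$ singular values of order 1, and the $y_i$ are probability vectors that include $e_1,\dots,e_K$. If $\varepsilon=\max_i\|\xi_i\|_2$ is sufficiently small, SP returns indices that can be ordered so that $\|v_{i_k}-De_k\|_2\le C\varepsilon$ for all $k$.*

## Appendix B. Proofs of the upper bounds

### B.1 Proof of Lemma 2.2

The identities follow by substitution, using $\sqrt{B_{kk}}=n\sqrt q/g_k$. By (C1) and (C3),
$$(\Pi'\theta)_l\ge c_0\sqrt p\sum_i\pi_i(l)^2\ge c_0^2n\sqrt p.$$
Hence $g_k\asymp nb\sqrt p$ and $t_i\asymp1$. So $B$ is obtained from $\tilde P/b$, and $Y$ from $\Pi$, by multiplying on both sides by diagonal matrices with entries of order 1. This gives the stated orders.

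For the last claim we may assume $\varepsilon$ is small. The vector $v=(y_i(k)\sqrt{bB_{kk}})_k$ has $\|v\|_1\asymp1$, and its estimate has $\|\hat v-v\|_1\le C\varepsilon$. The normalized vectors differ by at most $2\|\hat v-v\|_1/\|v\|_1$. ∎

### B.2 Proof of Lemma 3.1

Bernstein's inequality and (3.1) give $|\hat t_i-t_i|\le C\delta$.

By Lemma 2.2 and regularity, Theorem A.1 applies to $A(V,V)$. It gives $\|\hat UO-U\|\le C\delta$, so $O'\hat\Lambda O=(\hat UO)'A(V,V)(\hat UO)$ is within $Cd\delta$ of $\Lambda$. Writing $\tilde A=(\hat UO)(O'\hat\Lambda O)(\hat UO)'$ and using the row-wise bound, we get $|\tilde A_{ij}-\Omega_{ij}|\le Cq\delta$. Hence $\hat G_{ij}=y_i'By_j+O(\delta)$.

Apply Theorem A.2 to the rows of $\hat G/\sqrt n$, with $D=Y(V,:)B/\sqrt n$. The corners satisfy $\|y_{i_k}-e_k\|_2\le C\delta$. Therefore $\hat G(i,\hat{\mathcal I})=y_i'B+O(\delta)$ and $\tilde B=B+O(\delta)$. Since $\sigma_K(B)\asymp1$, the lemma follows. ∎

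### B.3 Proof of the upper bound in Theorem 3.2

For small $\delta$, Lemma 3.1 allows $\varepsilon=Cb\delta$ in Lemma 2.2. The exceptional event contributes $O(n^{-2})=O(\delta)$. For other $\delta$, use $\mathcal L\le2$. ∎

### B.4 Proof of Lemma 4.1

By Hoeffding's inequality, with probability $1-O(n^{-2})$ both $V_s$ are regular and contain at least $\alpha n/3$ pure nodes of each community. Fix such a split and assume the conclusion of Lemma 3.1 for $V_s$. Then $S$ contains a set $T_0$ of $N$ pure nodes of community $k$, and $\epsilon_j\le2C_1\delta$ on $S$.

Let $T\subseteq S$ have size $N$. Then $\tau_T\asymp d$, $(By_T)_k\le C(1/b+\epsilon_T)$, and $(By_T)_l\asymp1$ for $l\ne k$. For $b\ge b_0$ and $\delta\le\delta_0$, it follows that
$$(y_i-e_k)'By_T=\sum_{l\ne k}y_i(l)\big[(By_T)_l-(By_T)_k\big]\asymp\epsilon_i.$$
Thus, for all $i\in[n]$,
$$\frac{\Omega[i,T]}{t_i}=x_T+\gamma_i,\qquad\gamma_i\asymp d\epsilon_i,\qquad0\le x_T\le C(a+d\epsilon_T).\tag{B.1}$$

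For $T^+,T\subseteq V_s$, let $F(T^+,T)=\sum_{i\in T^+}A[i,T]/t_i$, and define $\bar F$ in the same way from $\Omega$. Each $F$ is a sum of independent Bernoulli variables with weights in $[0,C]$. Apply Bernstein's inequality and a union bound over the at most $4^n$ pairs. With probability at least $1-2e^{-n}$, for all pairs and all $\varrho\in(0,1/2]$,
$$|F-\bar F|\le C(\sqrt{n\bar F}+n)\le\varrho\bar F+Cn/\varrho.$$

Now let $T^+$ be the successor of $T$ in Step 2. Its minimality and $\hat t_i^{(s)}=t_i(1+O(\delta))$ give $F(T^+,T)\le(1+C\delta)F(T_0,T)$. Hence
$$\bar F(T^+,T)\le(1+C\delta+C\varrho)\bar F(T_0,T)+Cn/\varrho.$$
By (B.1), $\bar F(T_0,T)=Nx_T$ and $\bar F(T^+,T)\ge N(x_T+cd\epsilon_{T^+})$. Therefore
$$d\epsilon_{T^+}\le C(\delta+\varrho)(a+d\epsilon_T)+C/\varrho.$$
Take $\varrho=c/\sqrt{1+a}$, with $c$ and $\delta_0$ small. Then
$$d\epsilon_{T^+}\le\tfrac12d\epsilon_T+C(\sqrt{1+a}+a\delta).$$
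Initially $d\epsilon_T\le n$, so $\lceil\log_2n\rceil$ iterations suffice. ∎

### B.5 Proof of Lemma 4.2

Condition on the split and on $A(V_1,V_1)$ and $A(V_2,V_2)$, within the event used in B.4. The sets $T_s$, indexed by their true communities, are then fixed. The edges between $V_1$ and $V_2$ remain independent. The labelling in Step 1 agrees with this indexing, up to one common permutation, whenever Lemma 3.1 holds for $[n]$.

The definition of $h$ gives
$$(1+a)\zeta\le h\le\Big(\delta+\frac2{\log n}\Big)(1+a),\qquad h^2\ge\frac{1+a}{\log^3n},\qquad H\ge3L,\qquad H^2\ge L(1+a).\tag{B.2}$$

Write $T=T_s$ and consider $0\le x\le x_T+(C_3+1)h$. We choose $c_2$ first, then $C_3$ large, then $\delta_0$ so small that $(C_3+1)h\le1+a$. By (B.1) and Lemma 4.1, $x\le C(1+a)$ with $C$ independent of $c_2$ and $C_3$. In particular $|w_j|\le1$ when $b_0$ is large.

For $i\in V_{3-s}$, (3.1), (B.1) and (B.2) give
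$$\lambda_i:=\sum_{j\in V_s}w_j\Omega_{ij}=t_i\big(x_T-x+\gamma_i+O(h)\big).\tag{B.3}$$
Thus $\lambda_i\ge-H$ for large $n$. Also
$$\sum_jw_j^2\Omega_{ij}\le\Omega[i,T]+Cx\le\lambda_i+C(1+a).$$
Let $\psi_i$ be the $i$-th summand of $\Psi_s(x)$. These summands are independent. The $\beta_\ell$ alternate in sign, so $\sum_\ell|\beta_\ell|=|{\rm Ch}_L(-3)|\le6^L$. Also $|\beta_0|=1$.

*Fluctuations.* Let $z=\ell/H\le1/3$. Since $(1-u)^4\le1-4u+8u^2$ for $|u|\le1/3$,
$$\mathbb E\prod_j(1-zw_jA_{ij})^4\le\exp\big\{-(4z-8z^2)\lambda_i+Cz^2(1+a)\big\}\le e^{CL}.$$
Hence $\mathbb E\psi_i^4\le6^{4L}e^{CL}\le n^{1/4}$ for small $c_2$, and $\mathbb E(\Psi_s-\mathbb E\Psi_s)^4\le Cn^{-7/4}$. By (B.2), our range of $x$ contains $O(\sqrt n)$ multiples of $h$. With probability $1-O(n^{-1})$, we have $|\Psi_s-\mathbb E\Psi_s|\le1/4$ at all of them.

*Means.* Put
$$f(\lambda)={\rm Ch}_L(2e^{-\lambda/H}-1)=\sum_\ell\beta_\ell e^{-\ell\lambda/H}.$$
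Then $|f|\le1$ on $[0,\infty)$. Since ${\rm Ch}_L(1+u)\ge1+L^2u$ for $u\ge0$, we have $f(\lambda)\ge1+c_2^2|\lambda|/h$ for $\lambda<0$. We claim that
$$|\mathbb E\psi_i|\le\tfrac32\ \text{ if }\lambda_i\ge0,\qquad\mathbb E\psi_i\ge\tfrac12f(\lambda_i)\ \text{ if }\lambda_i<0.\tag{B.4}$$

With $\omega_j=w_j\Omega_{ij}$, we have $\mathbb E\psi_i=\sum_\ell\beta_\ell\prod_j(1-\ell\omega_j/H)$. If $\lambda_i>2LH$, the products with $\ell\ge1$ lie in $[0,e^{-2L}]$. Then $|\mathbb E\psi_i|\le1+6^Le^{-2L}\le3/2$.

Suppose $\lambda_i\le2LH$. Then $d\epsilon_i\le C(LH+1+a)$ by (B.3). We have $|\omega_j|\le C(p+q\epsilon_i+q\epsilon_j)$ for $j\in T$, and $|\omega_j|\le C(1+a)/n$ otherwise. So
$$\sigma^2:=\sum_j\omega_j^2\le C\,\frac{(1+a)^2+L^2H^2}n+Cq^2\sum_{j\in T}\epsilon_j^2.$$
By Lemma 4.1, the last term is at most $Cq\delta\cdot d\epsilon_T\le C\zeta(1+a)$. Now (B.2) gives $\sigma^2=o(h^2)$, uniformly in $i$ and $x$.

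Expand the entire function
$$\prod_j(1+z\omega_j)e^{-z\omega_j}=1+\sum_{r\ge2}\kappa_rz^r.$$
Its modulus is at most $e^{\sigma^2|z|^2/2}$, because $|(1+u)e^{-u}|\le e^{|u|^2/2}$ for complex $u$. Cauchy's estimate gives $|\kappa_r|\le\sqrt e\,\sigma^r$. Substituting $z=-\ell/H$ yields
$$\mathbb E\psi_i=f(\lambda_i)+\sum_{r\ge2}\kappa_rf^{(r)}(\lambda_i).$$

For a polynomial $Q$ of degree at most $L$, Markov's inequality for derivatives gives $\sup|vQ'(v)|\le2L^2\sup|Q|$ on any interval $[0,v_0]$. The polynomial $vQ'(v)$ again has degree at most $L$. Iterating with $v_0=e^{-\lambda/H}$,
$$|f^{(r)}(\lambda)|\le(2L^2/H)^r\max\{1,f(\lambda)\}\le h^{-r}\max\{1,f(\lambda)\}.$$
Thus $|\mathbb E\psi_i-f(\lambda_i)|=o(1)\max\{1,f(\lambda_i)\}$, which proves (B.4).

*Inverting the test.* If $x\le x_T-C_3h$, then all $\lambda_i\ge0$ by (B.3), so $\mathbb E\Psi_s(x)\le3/2$. If $x_T+C_3h\le x\le x_T+(C_3+1)h$, then at least $\alpha n/3$ pure nodes have $\lambda_i\le-cC_3h$. In this case
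$$\mathbb E\Psi_s(x)\ge-\tfrac32+c\,c_2^2C_3\ge3$$
for large $C_3$. Together with the fluctuation bound, this gives $|\hat x_s-x_T|\le(C_3+1)h$. ∎

### B.6 Proof of the upper bound in Theorem 4.3

The claimed rate is $\min\{1,h/a\}$. The case $\delta>\delta_0$ is trivial, and the case $b<b_0$ follows from B.3. Otherwise condition as in B.5.

By (B.1) and Lemma 4.1, $\Omega[T_1,T_2]\le Cn(1+a)$. Bernstein's inequality, (3.1) and (B.2) give, with probability $1-O(n^{-2})$,
$$\hat\tau_s=\tau_{T_s}(1+O(\zeta)),\qquad|A[T_1,T_2]-\Omega[T_1,T_2]|\le Cn(1+a)\zeta\le Cnh.$$
Each of the first three terms of (4.1) is $O((1+a)/d)$. By these bounds and Lemma 4.2, each is estimated within $Ch/d$.

Since $d\ge\log n$ and $d\ge a$, the last term of (4.1) is at most
$$C\epsilon_{T_1}\epsilon_{T_2}\le\frac Cd\cdot\frac{1+a+a^2\delta^2}d\le\frac Cd\Big(\frac1{\log n}+a\delta^2\Big)\le\frac{Ch}d.$$
As $B_{kk}\asymp a/d$, we obtain $|\hat B_{kk}/B_{kk}-1|\le Ch/a$. Lemmas 2.2 and 3.1 give $\mathcal L\le Ch/a$ outside an event of probability $O(1/n)=O(\delta)$. ∎

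## Appendix C. Proofs of the lower bounds

### C.1 Preliminary lemmas

We use Le Cam's method in the following form. Suppose two priors put mass $1-o(1)$ on subsets of $\mathcal F_m$ at $\mathcal L$-distance at least $\Delta$. If the two marginal laws of $A$ have total variation distance $o(1)$, then $R_m\ge\Delta/5$.

All our examples have the form $\Omega=ZP_0Z'$, where $P_0=(p-q)I+q\mathbf1\mathbf1'$ and the rows $z_i'$ of $Z$ are probability vectors. For $s\in\{1,2\}$ let $r_s(u)=(1-u)e_s+ue_{3-s}$. We call $r_1(1/2)$ the midpoint. For any probability vector $z$, the entries of $P_0z$ lie in $[p,q]$, and any two of them sum to at least $q$. Hence
$$r_s(u)'P_0z\ge\max\{p,qu\}\qquad(0\le u\le1/2).\tag{C.1}$$

**Lemma C.1.** *Let $0\le\eta\le1/(10b)$, and let $J_s$ be the identity matrix with row $s$ replaced by $r_s(\eta)'$. Suppose that all $z_i$ lie in the convex hull of the rows of $J_s$, that each of these rows occurs at least $m$ times, and that $\sigma_K(Z'Z)\ge n/(5K)$. Then $\Omega$ comes from a parameter in $\mathcal F_m$ for which:*

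*(a) nodes at $e_k$, or at $r_k(u)$ with $u\le1/10$, have $\pi_i(k)\ge3/4$;*

*(b) nodes at the midpoint have $\pi_i(s)\ge1/2+cb\eta$.*

*Proof.* Write $Z=XJ_s$, where the rows of $X$ are probability vectors, and let $Q=J_sP_0J_s'$. Set
$$\tilde P_{kl}=\frac{Q_{kl}}{\sqrt{Q_{kk}Q_{ll}}},\qquad\theta_i=\sum_kX_{ik}\sqrt{Q_{kk}},\qquad\pi_i(k)=\frac{X_{ik}\sqrt{Q_{kk}}}{\theta_i}.$$
These parameters reproduce $\Omega$. We have $Q_{kk}=p$ for $k\ne s$, and
$$Q_{ss}/p=1+2\eta(1-\eta)(b-1)\in[1+0.95\,b\eta,\ 1.2].$$
The off-diagonal entries of $Q$ lie in $[0.95q,q]$. The singular values of $J_s$ lie in $[0.92,1.08]$, and $\sigma_K(P_0)=q-p$. It follows that
$$\sqrt p\le\theta_i\le1.1\sqrt p,\qquad \tfrac34b\le\tilde P_{kl}\le b\ \ (k\ne l),\qquad\sigma_K(\tilde P)\ge\tfrac b3,\qquad\sigma_K(\Pi'\Pi)\ge\tfrac n{7K}.$$
So the parameter is in $\mathcal F_m$. In (a), $X_{ik}\ge0.89$, so $\pi_i(k)\ge0.89/1.1$. In (b), $X_{is}\ge1/2$, so $\pi_i(s)/\pi_i(3-s)\ge\sqrt{1+0.95\,b\eta}$. ∎

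Take one configuration for $J_1$ and one for $J_2$. Suppose they share a midpoint node and, for each $k$, a node as in (a). Then their $\mathcal L$-distance is at least $cb\eta$. Indeed, (b) handles the identity permutation and (a) handles all others.

**Lemma C.2.** *Let $\Omega^0$ have entries in $(0,1/2]$. For $i\in\mathcal C$, let $\Omega^i$ differ from $\Omega^0$ only in row and column $i$, and put $\chi_{ij}=2(\Omega^i_{ij}-\Omega^0_{ij})^2/\Omega^0_{ij}$. The corresponding laws satisfy*
$$\chi^2\Big(\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\mathbb P_i\,\Big\|\,\mathbb P_0\Big)\le\frac1{|\mathcal C|}\max_i\exp\Big(\sum_j\chi_{ij}\Big)+\max_{i,j}\chi_{ij}.$$

*Proof.* Let $\ell_i=d\mathbb P_i/d\mathbb P_0$. By independence, $\mathbb E_0\ell_i^2\le\prod_j(1+\chi_{ij})$. For $i\ne j$ the ratios share only the edge $ij$, so $\mathbb E_0\ell_i\ell_j\le1+\sqrt{\chi_{ij}\chi_{ji}}$. Average over pairs. ∎

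The next lemma is a standard Chebyshev construction; compare [2, 16].

**Lemma C.3.** *For $\rho<1$ there is $c_\rho>0$ with the following property. If $L'\ge1$ is an integer and $0<\eta\le c_\rho M/L'^2$, there are probability measures $\mu$ on $[0,M]$ and $\nu$ on $[\eta,M]$ with the same first $L'$ moments, such that $\mu\{0\}\ge\rho$ and $\nu\{\eta\}\ge\rho$.*

*Proof.* Let $Q(u)={\rm Ch}_{L'}\big((M+\eta-2u)/(M-\eta)\big)$. Let $\eta=u_0<\dots<u_{L'}=M$ be its extremal points, so that $Q(u_j)=(-1)^j$. Lagrange interpolation expresses the value at 0 of any polynomial of degree at most $L'$ through its values at the $u_j$, with weights $l_j=\prod_{k\ne j}u_k/(u_k-u_j)$.

The weight $l_j$ has sign $(-1)^j$, and $l_0\ge1$. Also $\sum l_j=1$ and
$$\sum_j|l_j|=Q(0)=\cosh\big(2L'\,{\rm artanh}\sqrt{\eta/M}\big).$$
Let $\nu$ have mass $l_j$ at $u_j$ for even $j$. Let $\mu$ have mass $|l_j|$ at $u_j$ for odd $j$, and mass 1 at 0. Their moments agree, and both have total mass $(1+Q(0))/2$. This is at most $1/\rho$ for small $c_\rho$. Normalize both. ∎

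### C.2 Proof of the lower bound in Theorem 3.2

Let $\eta=c\min\{\delta,1/b\}$ with $c$ small. Define a base configuration $\Omega^0$ as follows.

- For $s=1,2$, place a set $\mathcal C_s$ of $\lfloor\sqrt n\rfloor$ nodes at $r_s(\eta)$.
- Place one node at the midpoint and one at each $e_k$ with $k\ge3$.
- Divide the remaining nodes, called bulk nodes, evenly among the $K$ points $e_k/2+\mathbf1/(2K)$.

Under prior $s$, move one uniformly chosen node of $\mathcal C_{3-s}$ to $e_{3-s}$. The bulk nodes give $\sigma_K(Z'Z)\ge(1-o(1))n/(4K)$. So Lemma C.1 applies with $J_s$ and $m=1$, and the priors are separated by a constant multiple of $\min\{b\delta,1\}$.

A move changes each entry of $\Omega$ by at most $2q\eta$. By (C.1), $\chi_{ij}\le8q\eta\le8\zeta$ for all $j$. For bulk nodes $j$ we have $\Omega^0_{ij}\ge q/4$, so $\chi_{ij}\le32q\eta^2$. Therefore
$$\sum_j\chi_{ij}\le32c^2\log n+C\sqrt{\log n}\le\tfrac14\log n.$$
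By Lemma C.2, both marginal laws are within $o(1)$ of $\mathbb P_0$ in total variation. ∎

### C.3 Proof of the lower bound in Theorem 4.3

Increasing $\alpha$ shrinks the class, so assume $\alpha\ge1/(2K)$. Fix $\alpha'\in(\alpha,1/K)$. Take disjoint sets $\mathcal C_1,\dots,\mathcal C_K$ of size $\lceil\alpha'n\rceil$. Place the remaining set $\mathcal C_0$, of size at least $cn$, at the midpoint.

*The first term.* Place $\mathcal C_k$ at $e_k$. Under the alternative, move a uniformly chosen node of $\mathcal C_0$ to $r_1(1/2-\xi)$, where $\xi=c\min\{1,\delta\}$. Lemma C.1 applies with $\eta=0$ and gives $\Pi=Z$, so the separation is $2\xi$. By (C.1), $\chi_{ij}\le16q\xi^2\le16c^2\log(n)/n$. For small $c$, Lemma C.2 shows that $R_{\alpha n}\ge2\xi/5$.

*The other terms.* We may now assume $\delta\le1$. Fix $\rho\in(\alpha/\alpha',1)$ and set
$$M=\frac{\log n+\sqrt{a\log n}}{20d}\le\frac1{10},\qquad L'=\lceil3\log n\rceil+2,\qquad\eta=\min\Big\{\frac{c_\rho M}{L'^2},\frac1{10b}\Big\}.$$
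Take $\mu,\nu$ from Lemma C.3. Under prior $s$, draw the positions independently as follows.

- Place $i\in\mathcal C_s$ at $r_s(u_i)$, with $u_i\sim\nu$.
- Place $i\in\mathcal C_{3-s}$ at $r_{3-s}(u_i)$, with $u_i\sim\mu$.
- Keep $\mathcal C_k$ at $e_k$ for $k\ge3$.

With probability $1-o(1)$, each row of $J_s$ occurs at least $\alpha n$ times, and then $\sigma_K(Z'Z)\ge0.92^2\alpha n\ge n/(5K)$. By Lemma C.1, the separation is at least a constant multiple of
$$b\eta\asymp\min\Big\{1,\ \frac1{a\log n}+\frac1{\sqrt a\log^{3/2}n}\Big\}.$$

To compare the marginal laws, switch the prior of one node at a time. When switching node $i$, condition on all other positions. Only row $i$ of $A$ changes in law, and it is independent of the other edges. It suffices to show that each switch costs $O(n^{-2})$ in total variation.

For $j\ne i$, write $\Omega_{ij}=\omega_j+(u-M)\phi_j$ as a function of $u=u_i$. Here $|\phi_j|\le q$, and $\max\{p,qM\}\le\omega_j\le1/2$ by (C.1). The likelihood ratio of $(A_{ij})_{j\ne i}$ with respect to $u=M$ is
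$$\prod_{j\ne i}\Big(1+(u-M)\phi_j\frac{A_{ij}-\omega_j}{\omega_j(1-\omega_j)}\Big)=\sum_r(u-M)^rE_r.$$
Under $u=M$ the $E_r$ are orthogonal, and $\mathbb EE_r^2\le\Gamma^r/r!$, where $\Gamma=\sum_j\phi_j^2/(\omega_j(1-\omega_j))$. Considering $a\le\log n$ and $a>\log n$ separately,
$$\Gamma M^2\le2\min\{dM,\ (dM)^2/a\}\le\tfrac15\log n.$$

Each value of $A_{ii}$ contributes a further factor $\Omega_{ii}(u)$ or $1-\Omega_{ii}(u)$, which is a quadratic polynomial with values in $[0,1]$. Its product with $(u-M)^r$ integrates to zero against $\mu-\nu$ when $r\le L'-2$. For other $r$, the integral is at most $2M^r$ in absolute value. By Cauchy–Schwarz, the switch costs at most
$$2\Big(\sum_{r>3\log n}\frac{(\Gamma M^2)^r}{r!}\Big)^{1/2}\le2\Big(\sum_{r>3\log n}(e/15)^r\Big)^{1/2}=O(n^{-2}).$$
There are at most $n$ switches, so $R_{\alpha n}\ge cb\eta$. Combining the two lower bounds proves the theorem. ∎

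## Appendix D. Proof of Proposition 5.2

Let $\mathcal C_1,\mathcal C_2$ be the pure sets, $n_1$ their common size, $\varsigma=\mathbf1_{\mathcal C_1}-\mathbf1_{\mathcal C_2}$ and $W=A-\Omega$. Then
$$\Omega=\tfrac{p+q}2\mathbf1\mathbf1'-\tfrac{q-p}2\varsigma\varsigma'$$
has one positive and one negative eigenvalue, both of magnitude of order $d$.

By Theorem A.1, Weyl's inequality and the Davis–Kahan theorem, with probability $1-o(1)$,
$$\|W\|\le C\sqrt d,\qquad\hat\lambda_1>0>\hat\lambda_2,\qquad\|\hat U\hat U'-UU'\|\le C/\sqrt d.$$
The graph is also connected with probability $1-o(1)$, since each pure node is joined to each mixed node with probability at least $q/2\gg\log(n)/n$.

We first show that $\tilde A$ has a negative entry. Put $v=UU'\mathbf1_{\mathcal C_1}=(n_1/n)\mathbf1+\varsigma/2$ and $\xi=(\hat U\hat U'-UU')\mathbf1_{\mathcal C_1}$, so that $\|\xi\|_2\le C\sqrt{n/d}$. Then
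$$\tilde A\mathbf1_{\mathcal C_1}=A(v+\xi)=\Omega\mathbf1_{\mathcal C_1}+\Omega\xi+W\xi+Wv.$$
At $i\in\mathcal C_1$, the first term is at most $a$ and the second is at most $q\sqrt n\|\xi\|_2\le C\sqrt d$. Since $\|W\xi\|_2^2\le Cn$, the third exceeds $\sqrt d$ at no more than $Cn/d$ coordinates.

The variable $(Wv)_i$ has bounded independent summands, and its variance is of order $d$ because of the mixed nodes. By the Berry–Esseen theorem, for a small constant $c'$,
$$\mathbb P\big((Wv)_i\le-c'\sqrt{d\log d}\big)\ge d^{-1/8}.$$
For distinct $i,j\in\mathcal C_1$, these events are independent given $A_{ij}$. Their covariance is therefore at most $p\le\sqrt{\log(d)/d}$. By Chebyshev's inequality, with probability $1-o(1)$ at least $n_1d^{-1/8}/2>Cn/d$ of them occur. So some $i\in\mathcal C_1$ has
$$(\tilde A\mathbf1_{\mathcal C_1})_i\le a+C\sqrt d-c'\sqrt{d\log d},$$
which is negative when $c=c'/2$.

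By the Perron–Frobenius theorem, we may write $\hat U_*(i,:)=(\cos\varphi_i,\sin\varphi_i)$ with $|\varphi_i|<\pi/2$. The supporting line of the one-class SVM is the chord through the rows with the smallest and largest angle, so these are the selected corners. If (5.1) were nonnegative at both, then $\tan^2\varphi_i\le\hat\lambda_1/|\hat\lambda_2|$ for every $i$. But $\tilde A_{ij}$ is a positive multiple of $\hat\lambda_1-|\hat\lambda_2|\tan\varphi_i\tan\varphi_j$, so every entry of $\tilde A$ would be nonnegative. This is a contradiction. ∎
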